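\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\wht{\widehat}
\def\lam{\lambda}
\def\Lam{\Lambda}
\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\ii{{\rm i}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{On the worst-case optimality of the shift-invert Lanczos method\\
for the buckling eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing the eigenvectors of a possibly singular
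buckling pencil $K-\lam K_G$ for all $m$ eigenvalues, assumed simple, in an
interval that does not contain zero. Arithmetic is exact, the matrices are
accessed only through products, inertias and shifted solves, and cost is
measured in the worst case over the eigenvectors and the spectrum outside the
interval. We show that the attainable error is governed by a quotient of two
Blaschke products, one formed from the shifts and one from the wanted
eigenvalues. For sufficiently large order $n$, this quotient gives a lower
bound on the error of every randomized algorithm with adaptively chosen real
or complex shifts. The single-vector shift-invert Lanczos method, in its
rational form, attains the bound with two more solves. It loses only a factor
polynomial in $m$, the number of calls, the condition number $\kappa$ of the
inner product and, for several shifts, an inverse gap.
From this we determine the asymptotically exact number of solves per
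eigenvector for any fixed number $p$ of factorizations. Here the wanted
eigenvalues are separated and have a limiting distribution of full support,
$n\ge m^6$, and the tolerance $\eps$ satisfies $\ln(n\kappa/\eps)=o(\sqrt m)$.
For evenly distributed eigenvalues the number is $\pi/2$ when $p=1$, and
$1+(\ln 2+o(1))/p$ as $p\to\infty$. Chebyshev shifts attain the latter value.

\medskip
{\bf Keywords:} buckling analysis, Lanczos method, rational Krylov method,
query complexity, Green potential

{\bf Mathematics Subject Classifications:} 65F15, 65Y20, 31A15
\end{abstract}

\section{Introduction}

Let $K$ and $K_G$ be real symmetric matrices of order $n$, the first positive
semi-definite and the second indefinite. In structural analysis, the
eigenvalues of
\begin{equation}\label{eq:prob}
Kx=\lam K_Gx
\end{equation}
are the buckling loads. For an unsupported structure the two matrices have
common null vectors, so the pencil is singular. Our subject is the cost of
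computing the eigenvectors for all eigenvalues $\lam_1<\dots<\lam_m$ in an
interval $(\alpha,\beta)$. We call these eigenvalues \emph{wanted} and assume
that they are simple. We take $0\le\alpha<\beta<\infty$; negative intervals
are covered by changing the sign of $K_G$. As in \cite{LXGB}, the two matrices
are simultaneously diagonalizable and bases of the nullspaces are given.

The standard tool for this task is the shift-invert Lanczos method
\cite{ER,GLS}, which factors $K-\sigma K_G$ and performs one solve per step.
Lin, Xie, Grimes and Bai \cite{LXGB} extended it to singular pencils by means
of a pseudo-inverse and a regularized inner product. They also showed how to
obtain $m$ from inertias. In their airplane model, a shift at the midpoint of
the interval gave 12 eigenpairs in 38 steps. With the method well defined and
$m$ known, two questions about cost remain:
\begin{enumerate}
\item Could another method make better use of the solves? The candidates
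include block methods, restarted methods, iterations preconditioned by the
factorization, and contour integral methods \cite{Pol}.
\item How many solves does an additional factorization save, and where should
the shifts be placed?
\end{enumerate}

Much is known about the Lanczos method itself. Saad \cite{Saad} gave the
classical a priori bounds. Kuijlaars \cite{Kui} used potential theory to
describe which eigenvalues are found, and Beckermann, G\"uttel and Vandebril
\cite{BGV} did the same for Ruhe's rational Krylov method \cite{Ruhe}.
Guarantees for single vectors and small blocks appear in \cite{MMM,CEMMR}.
These works do not bound what other algorithms can do. Lower bounds for
arbitrary randomized algorithms are known for products with one fixed matrix.
Simchowitz, El Alaoui and Recht \cite{SER} proved that
$\Omega(m\ln n/\sqrt{\rm gap})$ products can be necessary for $m$ dominant
eigenvectors. Chewi et al.\ \cite{Chewi} reduced adaptive algorithms to block
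Krylov methods. Their reduction was applied to low-rank approximation by
Bakshi and Narayanan \cite{BN}, and to linear systems by Derezi\'nski, Epperly
and Meyer \cite{DEM}, whose bounds are sharp within a factor of four. These
lower bounds use specially chosen spectra and lose at least constant factors
in the number of products. The two questions above concern prescribed
eigenvalues and several shifts, and the constant factor is what is at stake.

In this paper we answer both questions in the worst case over the eigenvectors
and the unwanted eigenvalues, for exact arithmetic and black-box solves. Let
$d$ be the pseudo-hyperbolic distance of the plane slit along
$\R\setminus(\alpha,\beta)$, given explicitly in \eqref{eq:d}. For solves with
the shifts $\sigma_1,\dots,\sigma_q$, listed with repetition, put
\begin{equation}\label{eq:E}
E_k=\frac{\prod_{j=1}^q d(\lam_k,\sigma_j)}{\prod_{l\ne k}d(\lam_k,\lam_l)},
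\qquad E=\max_{1\le k\le m}E_k ,
\end{equation}
where $l$ runs over the wanted eigenvalues. Our results are the following.
\begin{itemize}
\item For large $n$, no algorithm has an error below $\min\{1,\sqrt n\,E\}$,
apart from a factor polynomial in $m$ and the number of calls
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). This holds even if
the algorithm knows all the eigenvalues.
\item The single-vector method with real shifts has error at most
$\sqrt n\,E$, apart from a factor polynomial in $m$, $q$, the condition number
of the inner product and an inverse gap (Theorem~\ref{thm:upper}). For a
single shift the gap is not needed. Complex shifts cannot reduce $E$.
\item Under the separation and size conditions of \S\ref{sec:count}, the
optimal number of solves with $p$ factorizations is $(c_p+o(1))m$, where $c_p$
solves an extremal problem in $2p$ variables (Theorem~\ref{thm:count}). For
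evenly distributed eigenvalues, Theorem~\ref{thm:cp} gives
\[
c_1=\frac{\pi}{2},\qquad c_p=1+\frac{\ln 2+o(1)}{p}\quad(p\to\infty).
\]
\end{itemize}
The number $\pi/2$ is familiar as a resolution limit of polynomial methods
\cite{WT}. Here it is a limit for all algorithms in the model. The main new
tool is a determinant inequality, Lemma~\ref{lem:det}. It charges each solve
exactly once, however many starting vectors are used and however they are
combined.

We define the model and prove the lower bound in \S\ref{sec:theory}. The
matching bound for the Lanczos method is in \S\ref{sec:lanczos}. Solves and
factorizations are counted in \S\ref{sec:count}, two examples are worked out
in \S\ref{sec:examples}, and \S\ref{sec:conclusion} discusses the limits of
the results. Appendix~\ref{app} contains the asymptotics of $c_p$.

Throughout, $e_j$ is the $j$th coordinate vector, $\|\cdot\|_2$ is the
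Euclidean or spectral norm, and $\|x\|_M=(x^TMx)^{1/2}$. The spectral
condition number of $M$ is $\kappa(M)$, the nullspace of $K$ is $\mc N(K)$,
and the mass of a positive measure $\nu$ is $\|\nu\|$. The imaginary unit is
$\ii$.

\section{Theory}\label{sec:theory}

\subsection{Spectral decomposition and the model of computation}

Let $[Z_N\ Z_C]$ be a basis of $\mc N(K)$ in which $Z_C$ spans the common
nullspace of $K$ and $K_G$. For fixed positive definite $H_N$ and $H_C$, put
\[
C_\sigma=(K-\sigma K_G)^\dagger K,\qquad
M=K+(K_GZ_N)H_N(K_GZ_N)^T+Z_CH_CZ_C^T .
\]
We use the following facts from \cite[Lemma~1, Theorem~3 and its proof]{LXGB}.
The matrix $M$ is positive definite. There are an $M$-orthonormal basis
$x_1,\dots,x_n$ and values $\lam_1,\dots,\lam_n\in\R\cup\{\infty\}$ such that
\begin{equation}\label{eq:diag}
C_\sigma x_i=\frac{\lam_i}{\lam_i-\sigma}\,x_i
\end{equation}
for every real $\sigma\neq0$ different from all $\lam_i$. The $x_i$ with
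$\lam_i=0$ span $\mc N(K)$. The others are eigenvectors of \eqref{eq:prob}
orthogonal to the common nullspace. We number the wanted eigenvalues first and
write $X=[x_1\ \cdots\ x_m]$. A \emph{buckling pencil} means a pair $K,K_G$ as
above, together with $Z_N$, $Z_C$ and $M$.

An \emph{algorithm} is given $\alpha$, $\beta$, $Z_N$ and $Z_C$. It may obtain
the inertia of $K-\sigma K_G$ for any real $\sigma$ at no cost. Its only other
access to the pencil is through two kinds of \emph{calls}, each applied to a
vector $v\in\R^n$:
\begin{itemize}
\item a \emph{product} returns $Kv$, $K_Gv$ or $Mv$;
\item a \emph{solve} returns $(K-\sigma K_G)^\dagger v$, where the shift
$\sigma\in\C\setminus\{0\}$ is not an eigenvalue.
\end{itemize}
A solve with a non-real shift returns two real vectors. It is counted as two
solves, with the shifts $\sigma$ and $\bar\sigma$. The number of
\emph{factorizations} is the number of distinct shifts up to conjugation.
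Vectors and shifts may be arbitrary measurable functions of the earlier
answers and of a random seed. The output is a basis $\wht X$ of a subspace.
Its error $\theta$ is the largest principal angle between the ranges of
$\wht X$ and $X$ in the $M$-inner product. We set $\theta=\pi/2$ if the
dimensions differ.

\subsection{A distance between eigenvalues and shifts}

The function $s(\lam)=\sqrt{(\lam-\alpha)/(\beta-\lam)}$ maps
$\Omega=(\C\setminus\R)\cup(\alpha,\beta)$ conformally onto the right
half-plane. For $x\in(\alpha,\beta)$ define
\begin{equation}\label{eq:d}
d(x,y)=\left|\frac{s(x)-s(y)}{s(x)+s(y)}\right|\quad(y\in\Omega),
\qquad d(x,y)=1\quad(y\in\R\setminus(\alpha,\beta)).
\end{equation}
For $k\le m$, the inverse of the map $w=(s(\lam)-s(\lam_k))/(s(\lam)+s(\lam_k))$
is
\[
\lam=\varphi_k(w)=
\frac{\alpha(1-w)^2+\beta s(\lam_k)^2(1+w)^2}{(1-w)^2+s(\lam_k)^2(1+w)^2}.
\]
This rational function has degree two, and $\varphi_k(1/w)=\varphi_k(w)$. It
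maps the open unit disk conformally onto $\Omega$, with $\varphi_k(0)=\lam_k$,
and it maps the unit circle onto $(\R\cup\{\infty\})\setminus(\alpha,\beta)$.
Every $\sigma\in\C$ has a preimage $\omega$ with $|\omega|=d(\lam_k,\sigma)$.
The numerator of $\varphi_k(w)-\sigma$ is then a non-zero multiple of
$(w-\omega)(1-\omega w)$.

\begin{remark}\label{rem:complex}
Let $\sigma$ be non-real, with $s(\sigma)=re^{\ii t}$, and define
$\sigma'\in(\alpha,\beta)$ by $s(\sigma')=r$. With $s=s(x)$,
\[
d(x,\sigma)^2=\frac{s^2+r^2-2sr\cos t}{s^2+r^2+2sr\cos t}\ge d(x,\sigma')^2 .
\]
We may therefore replace $\sigma$ and $\bar\sigma$ by $\sigma'$, and discard
all real shifts outside $(\alpha,\beta)$. This increases neither the products
$\prod_jd(x,\sigma_j)$ nor the numbers of solves and factorizations. If
$\sigma'$ is an eigenvalue, it can be moved with an arbitrarily small change
in $E$.
\end{remark}

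\subsection{A lower bound for all algorithms}

\begin{theorem}\label{thm:lower}
Let $\lam_1<\dots<\lam_m$ in $(\alpha,\beta)$ be given. Let $N>m$ be an
integer, and let $n=n_1+n_2+n_3$ with $n_1\ge400N^5$ and $n_2,n_3\ge0$. There
is a random buckling pencil of order $n$ with these wanted eigenvalues, with a
deterministic spectrum, with $M=I$, and with $n_2$ columns in $Z_N$ and $n_3$
in $Z_C$, that has the following property. For every algorithm that makes at
most $N-m$ calls, with probability at least $1-e^{-4N}$ the shifts $\sigma_j$
of its solves and its error $\theta$ satisfy
\begin{equation}\label{eq:lower}
\prod_j d(\lam_k,\sigma_j)\le e^2\prod_{l=1}^m\big(d(\lam_k,\lam_l)+\tau\big)
\quad(1\le k\le m),\qquad
\tau=\frac{48N^{5/2}}{\sqrt{n_1}}\tan\theta .
\end{equation}
\end{theorem}

We first construct the pencil and then prove two lemmas. Let $\mc T$ be a set
of $2N^3$ equally spaced points on the unit circle, and let
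$\mc Y=\bigcup_{k\le m}\varphi_k(\mc T)$. Rotate $\mc T$ so that $\mc Y$
contains a negative number and contains neither $0$ nor $\infty$. This is
possible because the first condition holds on a non-empty open set of
rotations, and the second excludes finitely many. The set $\mc Y$ is disjoint
from $(\alpha,\beta)$ and has at most $2N^4$ elements.

Let $\Lam$ be a diagonal matrix of order $n_1$ whose first $m$ entries are
$\lam_1,\dots,\lam_m$. Its other entries lie in $\mc Y$, and each element of
$\mc Y$ occurs at least
$\lfloor(n_1-m)/(2N^4)\rfloor\ge n_1/(4N^4)\ge100N$ times. With a Haar
distributed orthogonal matrix $Q$, put
\begin{equation}\label{eq:hard}
K=\diag(I_{n_1},0_{n_2},0_{n_3}),\qquad
K_G=\diag(Q\Lam^{-1}Q^T,I_{n_2},0_{n_3}).
\end{equation}
Coordinate bases $Z_N,Z_C$ and identity matrices $H_N,H_C$ give $M=I$.

The inertias and the last two blocks do not depend on $Q$. In addition,
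$(I-\sigma\Lam^{-1})^{-1}=I+\sigma(\Lam-\sigma I)^{-1}$. Hence every call can
be answered from one evaluation of
\begin{equation}\label{eq:oracle}
v\mapsto Q(\Lam-\sigma I)^{-1}Q^Tv ,
\end{equation}
where $\sigma=0$ for a product. Until the end of the proof of
Theorem~\ref{thm:lower}, the list $\sigma_1,\dots,\sigma_q$ includes these
zeros, so that $q\le N-m$. The zeros do not affect \eqref{eq:lower}, because
$d(\lam_k,0)=1$. We call a rational matrix function \emph{admissible} if it
has the form
\[
F(\lam)=F_0+F_1(\lam I_q-T)^{-1}F_2 ,
\]
where $F_0,F_1,F_2$ are constant complex matrices and $T$ is upper triangular
with diagonal $\sigma_1,\dots,\sigma_q$.

The use of rotation invariance and of eigenvalues of high multiplicity follows
\cite{Chewi,BN}. The next lemma differs from their reduction in that it does
not enlarge the computed space to a full block Krylov space. It keeps the
order of $T$ equal to the number of calls.

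\begin{lemma}\label{lem:gauss}
Let $\wht X_1$ consist of the first $n_1$ rows of an output with $m$ columns.
On an extension of the probability space there is an $n_1\times N$ matrix
$\Xi$ with independent standard normal entries such that, almost surely, some
admissible $N\times m$ function $F$ satisfies
\[
e_i^TQ^T\wht X_1=e_i^T\,\Xi\,F(\Lam_{ii})\qquad(1\le i\le n_1).
\]
The function $F$ may depend on $\Xi$.
\end{lemma}

\begin{proof}
Fix the seed of the algorithm. We expose $Q$ gradually. At each stage the
restriction of $Q^T$ to a subspace $\mc S$ has been exposed, and conditionally
on the past, $Q$ is uniform among the orthogonal matrices with that
restriction. Initially $\mc S=\{0\}$. By invariance of Haar measure, this
property persists when we expose $Q^Tu$ or $Qy$ for a vector $u$ or $y$
determined by the past.

Let $v$ be the next input to \eqref{eq:oracle}. Choose a unit vector
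$u\perp\mc S$ with $v\in\mc S+\R u$, and expose $Q^Tu$. This vector is uniform
on the unit sphere of $(Q^T\mc S)^\perp$. Using new independent randomness,
draw a standard normal vector $z$ in $Q^T\mc S$ and a chi distributed number
$r$ with $n_1-\dim\mc S$ degrees of freedom. Then
\[
\xi=rQ^Tu+z
\]
is standard normal in $\R^{n_1}$ and independent of the past, and
$Q^Tu\in Q^T\mc S+\R\xi$. The vector $y=(\Lam-\sigma I)^{-1}Q^Tv$ is now
determined. Expose $Q\,{\rm Re}\,y$ and $Q\,{\rm Im}\,y$, and add these
vectors and $u$ to $\mc S$. After the last call, treat the columns of
$\wht X_1$ as further inputs that receive no answer. At all times
$\dim\mc S\le2N<n_1$, and at most $N$ vectors $\xi$ are generated. They are
the columns of $\Xi$, which we complete with independent normal columns if
necessary.

Say that a rational vector function $f$ \emph{represents} $y\in\C^{n_1}$ if
$y_i=e_i^T\Xi f(\Lam_{ii})$ for all $i$. Columns of $\Xi$ are represented by
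constants. If $f$ represents $y$, then $f/(\lam-\sigma)$ represents
$(\Lam-\sigma I)^{-1}y$. Real and imaginary parts of an answer are
combinations of the answers for $\sigma$ and $\bar\sigma$. By induction, $Q^T$
times the $j$th answer is represented by a function $h_j$ with
\[
(\lam-\sigma_j)h_j=a_j+\sum_{i<j}t_{ij}h_i ,
\]
where the vector $a_j$ and the numbers $t_{ij}$ are constant. Thus
$[h_1\ \cdots\ h_q]=[a_1\ \cdots\ a_q](\lam I-T)^{-1}$ with $T$ as required.
Each column of $Q^T\wht X_1$ is represented by a constant plus a linear
combination of the $h_j$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $q<N$, and suppose that no $\sigma_j$ lies in
$\mc Y\cup\{\lam_1,\dots,\lam_m\}$. Let $G$ be an admissible $m\times m$
function such that
\[
e_l^TG(\lam_l)=e_l^T\quad(1\le l\le m),\qquad
\|G(y)\|_2\le\tau/2\quad(y\in\mc Y).
\]
Then $\prod_jd(\lam_k,\sigma_j)\le e^2\prod_{l=1}^m(d(\lam_k,\lam_l)+\tau)$ for
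every $k\le m$.
\end{lemma}

\begin{proof}
Fix $k$. Let $w_l\in(-1,1)$ and $\omega_j$ be preimages of $\lam_l$ and
$\sigma_j$ under $\varphi_k$ in the closed unit disk. Define
\[
\eta_k=0,\qquad \eta_l(w)=\frac{w_l(1-w_lw)}{w_l-w}\quad(l\ne k),\qquad
D(w)=\diag(\eta_1,\dots,\eta_m),
\]
and consider
\[
\Psi(w)=\det\big(D(w)+(I-D(w))\,G(\varphi_k(w))\big).
\]
Row $l$ of this matrix is $e_l^TG+\eta_l\,(e_l^T-e_l^TG)$. For $l\neq k$ the
pole of $\eta_l$ at $w_l$ is cancelled, since $e_l^TG(\lam_l)=e_l^T$. At $w=0$
row $l$ equals $e_l^T$: for $l\ne k$ because $\eta_l(0)=1$, and for $l=k$
because $\varphi_k(0)=\lam_k$. Hence $\Psi(0)=1$. On the unit circle
$|\eta_l|=|w_l|=d(\lam_k,\lam_l)<1$, so Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
|\Psi(\zeta)|\le\prod_{l=1}^m\big(d(\lam_k,\lam_l)+\tau\big)
\qquad(\zeta\in\mc T).
\end{equation}

Next we locate the poles of $\Psi$. A principal submatrix of $G$ is again
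admissible, say $G_0+G_1(\lam I-T)^{-1}G_2$. Its determinant is
\[
\det\begin{bmatrix}\lam I-T&-G_2\\ G_1&G_0\end{bmatrix}
\Big/\prod_{j=1}^q(\lam-\sigma_j),
\]
and the numerator has degree at most $q$. By multilinearity in the rows,
$\Psi$ is a combination of principal minors of $G$. The coefficients are
products of factors $\eta_l$ and $1-\eta_l$, which are bounded at infinity.
Their poles $w_l$ are not poles of $\Psi$, as we have seen. It follows that
\begin{equation}\label{eq:poly}
\Psi(w)\prod_{j=1}^q(w-\omega_j)(1-\omega_jw)
\quad\text{is a polynomial of degree at most }2q .
\end{equation}

The bound \eqref{eq:hadamard} holds only on a finite set, and $\Psi$ may have
poles on the unit circle. We therefore multiply by a polynomial that has a
prescribed zero and norm close to one, as in a problem of Hal\'asz
\cite{LSV}. Put
\[
P(w)=(1-w)\,\frac{1-(aw)^{N^2}}{1-aw},\qquad a=\frac{2N-1}{2N+1}.
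\]
This polynomial has degree $N^2$, with $P(0)=1$ and $P(1)=0$. On the closed
disk $|1-w|/|1-aw|\le2/(1+a)=1+1/(2N)$, and $a^{N^2}\le e^{-N}\le1/(2N)$. So
$|P|\le e^{1/N}$ there. By \eqref{eq:poly},
\[
R(w)=\Psi(w)\prod_{j=1}^q\frac{w-\omega_j}{1-\bar\omega_jw}\,
P(\omega_jw)\,P(\bar\omega_jw)
\]
is a polynomial of degree at most $2qN^2<2N^3$. Therefore $R(0)$ is the mean
of $R$ over $\mc T$. We have $|R(0)|=\prod_j|\omega_j|$ and $|R|\le e^2|\Psi|$
on $\mc T$. Now \eqref{eq:hadamard} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The claim is trivial when $\theta=\pi/2$, so we may assume that the output
always has $m$ columns. Let $Y$ consist of the first $m$ rows of $\Xi$. For
$y\in\mc Y$, let $\Xi_y$ consist of the rows $i$ with $\Lam_{ii}=y$.

For an $r\times N$ standard normal matrix, the largest singular value exceeds
$\sqrt r+\sqrt N+t$ with probability at most $e^{-t^2/2}$. If $r\ge N$, the
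smallest is below $\sqrt r-\sqrt N-t$ with probability at most $e^{-t^2/2}$
\cite[Theorem~II.13]{DS}. Take $t=4\sqrt N$, and note that
$\sqrt r-5\sqrt N\ge\sqrt r/2$ for $r\ge100N$. Outside an event of probability
at most $(2N^4+1)e^{-8N}\le e^{-4N}$, we obtain
\[
\|Y\|_2\le6\sqrt N,\qquad
\|\Xi_yz\|_2\ge\frac{\sqrt{n_1}}{4N^2}\|z\|_2\quad(y\in\mc Y,\ z\in\C^N).
\]
If $\theta<\pi/2$, change the basis $\wht X$ so that $X^T\wht X=I_m$. Then
$\|\wht X-X\|_2=\tan\theta$. The change multiplies $F$ on the right by a
constant matrix, so $F$ remains admissible. Lemma~\ref{lem:gauss} gives
$e_l^TYF(\lam_l)=e_l^T$ and $\|\Xi_yF(y)\|_2\le\tan\theta$. Hence $G=YF$
satisfies
\[
\|G(y)\|_2\le6\sqrt N\cdot\frac{4N^2}{\sqrt{n_1}}\tan\theta=\frac\tau2
\qquad(y\in\mc Y),
\]
and Lemma~\ref{lem:det} applies.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\Delta=\min_{k\ne l}d(\lam_k,\lam_l)$ over the wanted eigenvalues, with
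$\Delta=1$ if $m=1$. In Theorem~\ref{thm:lower}, suppose that
$n_1\ge(48m/\Delta)^2N^5$. Then, with probability at least $1-e^{-4N}$,
\begin{equation}\label{eq:lowerE}
\tan\theta\ge\min\Big\{1,\ \frac{\sqrt{n_1}\,E}{1000N^{5/2}}\Big\},
\end{equation}
where $E$ is formed from the shifts that the algorithm used.
\end{corollary}

\begin{proof}
If $\tan\theta\le1$, then $\tau\le\Delta/m$. The right-hand side of
\eqref{eq:lower} is then at most $e^3\tau\prod_{l\ne k}d(\lam_k,\lam_l)$. So
$E\le e^3\tau$, and $48e^3<1000$.
\end{proof}

\section{Shift-invert Lanczos method}\label{sec:lanczos}

\subsection{The method with several shifts}

Algorithm~\ref{alg} is the rational form \cite{Ruhe} of the method in
\cite{LXGB}. If all shifts are equal, it yields the same Ritz pairs as $q+2$
steps of \cite[Algorithm~1]{LXGB}. An implementation would orthogonalize the
vectors $u_j$. We omit this because only their span matters in exact
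arithmetic.

\begin{algorithm}[ht]
\caption{Shift-invert Lanczos method with several shifts}\label{alg}
\begin{algorithmic}[1]
\STATE Choose a vector $v\neq0$ and shifts $\sigma_0,\sigma_1,\dots,\sigma_q$
in $(\alpha,\beta)$ that are not eigenvalues.
\STATE Set $u_0=v$ and $\sigma_{q+1}=\sigma_{q+2}=\sigma_0$.
\STATE Compute $u_j=C_{\sigma_j}u_{j-1}$ for $j=1,\dots,q+2$. Let
$\mc K_j=\spn\{u_0,\dots,u_j\}$.
\STATE Compute the Ritz pairs $(\wht\mu,\wht x)$ of $C_{\sigma_0}$ on
$\mc K_{q+1}$ in the $M$-inner product.
\STATE Return the Ritz vectors with
$\sigma_0\wht\mu/(\wht\mu-1)\in(\alpha,\beta)$.
\end{algorithmic}
\end{algorithm}

Normalize $v$ so that $\|v\|_M=1$, and write $v=\sum_iv_ix_i$. Let $\mc R_j$
be the space of real polynomials of degree at most $j$ divided by
$\prod_{i=1}^j(\lam-\sigma_i)$. The functions
$\lam^r/\prod_{i=1}^r(\lam-\sigma_i)$, $0\le r\le j$, vanish to different
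orders at $0$, so they form a basis of $\mc R_j$. By \eqref{eq:diag},
\begin{equation}\label{eq:krylov}
\mc K_j=\Big\{\sum_{i=1}^nf(\lam_i)v_ix_i:\ f\in\mc R_j\Big\}.
\end{equation}
In particular, for $j\le q+1$ the vector $C_{\sigma_0}u_j$ is a combination of
$u_0,\dots,u_{q+2}$ whose coefficients depend only on the shifts. The
algorithm thus needs $q+2$ solves and $O(q+1)$ products. The nullspace of $K$
enters \eqref{eq:krylov} as the unwanted eigenvalue $0$ and needs no separate
treatment.

\subsection{A matching upper bound}

\begin{theorem}\label{thm:upper}
Consider any buckling pencil with simple wanted eigenvalues. Let $E_k$ and $E$
be formed from $\sigma_1,\dots,\sigma_q$, and let
$\gamma=1-\max_{k\le m}d(\lam_k,\sigma_0)$. If $v_1,\dots,v_m$ are non-zero,
the error of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\sin\theta\le\frac{5(4q+5)}{\gamma^2}
\Big(\sum_{k=1}^m\frac{E_k^2}{v_k^2}\Big)^{1/2}.
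\end{equation}
For a standard normal starting vector, with probability at least $9/10$,
\begin{equation}\label{eq:upperE}
\sin\theta\le450(4q+5)\,m^{3/2}\gamma^{-2}\sqrt{n\,\kappa(M)}\;E .
\end{equation}
If all shifts are equal and $E\le1/2$, then $\gamma^{-2}\le4q^2$.
\end{theorem}

The proof rests on the following lemma. It combines a symmetrization of Faber
type, as used for rational Krylov spaces in \cite{BR}, with a trace norm
estimate for Hankel matrices known from model reduction \cite{Glo}.

\begin{lemma}\label{lem:filter}
For $k\le m$ with $v_k\ne0$, the distance from $x_k$ to $\mc K_q$ in the
$M$-norm is at most $(4q+1)E_k/|v_k|$.
\end{lemma}

\begin{proof}
Let $w_l,\omega_j\in(-1,1)$ be the preimages under $\varphi_k$ of the wanted
eigenvalues and the shifts. Put
\[
B(w)=\prod_{l\ne k}\frac{w-w_l}{1-w_lw}\ \prod_{j=1}^q\frac{1-\omega_jw}{w-\omega_j}.
\]
Then $|B|=1$ on the unit circle, $|B(0)|=1/E_k$, and $B(w_l)=0$ for $l\ne k$.
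Let $B_-$ be the sum of the principal parts of $B$ at its poles in the disk,
and write $B_-(w)=\sum_{i\ge1}b_iw^{-i}$ for $|w|\ge1$.

The Hankel matrix $(b_{i+j-1})_{i,j\ge1}$ is a block of the operator of
multiplication by $B$ on $L^2$ of the circle, so its norm is at most $1$. Its
rank is at most $q$, since the $b_i$ satisfy a linear recurrence of order $q$.
Its trace norm is therefore at most $q$. The trace norm bounds the sum of the
absolute values on the main diagonal, and also on the first superdiagonal.
Hence $\sum_i|b_i|\le2q$.

The function $B_-(w)+B_-(1/w)$ is invariant under $w\mapsto1/w$, so it equals
$f(\varphi_k(w))$ for a real rational function $f$. In the closed disk it has
the same poles as $B$, and thus $f\in\mc R_q$. On the unit circle its modulus
is at most $4q$, which gives $|f(\lam_i)|\le4q$ for $i>m$. The difference
$f\circ\varphi_k-B$ is analytic in the closed disk. By the maximum principle
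its modulus is at most $4q+1$ there. Hence $|f(\lam_k)-B(0)|\le4q+1$, and
$|f(\lam_l)|\le4q+1$ for the other wanted eigenvalues. Consequently
\[
\Big\|\sum_{i=1}^nf(\lam_i)v_ix_i-B(0)v_kx_k\Big\|_M\le4q+1 .
\]
Divide by $|B(0)v_k|$ and use \eqref{eq:krylov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Norms and projections in this proof refer to the $M$-inner product. Put
$\delta_k=(4q+5)E_k/|v_k|$ and $\delta=(\sum_k\delta_k^2)^{1/2}$. We may
assume that $5\delta/\gamma^2<1$. Let $\Pi$ be the orthogonal projection onto
$\mc K_{q+1}$, and let $d_k=d(\lam_k,\sigma_0)$. Lemma~\ref{lem:filter},
applied with $q+1$ shifts, gives $\|(I-\Pi)x_k\|\le d_k\delta_k$.

The M\"obius function
\[
h(\lam)=\frac{s(\lam)^2+s(\sigma_0)^2}{s(\lam)^2-s(\sigma_0)^2}
\]
has its pole at $\sigma_0$, so it is an affine function of
$\lam/(\lam-\sigma_0)$. Let $H$ be the same affine function of $C_{\sigma_0}$.
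Then $H$ is self-adjoint with eigenvalues $h_i=h(\lam_i)$. For real or
infinite $\lam$, we have $|h(\lam)|\le1$ exactly when
$\lam\notin(\alpha,\beta)$. So the algorithm returns the Ritz vectors of $H$
whose Ritz values lie outside $[-1,1]$. By interlacing there are at most $m$
of them.

For $k\le m$ we have $|h_k|=(d_k+1/d_k)/2$. Thus $|h_k|d_k\le1$ and
$|h_k|-1\ge\gamma^2/2$. Splitting $H$ into its unwanted and wanted parts gives
\[
\|(I-\Pi)H\|\le1+\Big(\sum_{k\le m}h_k^2d_k^2\delta_k^2\Big)^{1/2}
\le1+\delta\le2 .
\]
The adjoint $H(I-\Pi)$ has the same norm. Therefore the vector
\[
(\Pi H\Pi-h_kI)\Pi x_k=-\Pi H(I-\Pi)x_k
\]
has norm at most $2\delta_k$. It follows that the component of $\Pi x_k$ along
the Ritz vectors with Ritz values in $[-1,1]$ has norm at most
$4\delta_k/\gamma^2$. The distance from $x_k$ to the returned subspace is then
at most $5\delta_k/\gamma^2$. So every unit vector in the range of $X$ lies
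within $5\delta/\gamma^2<1$ of that subspace. The subspace must have dimension
$m$, and \eqref{eq:upper} follows.

Let $z$ be standard normal and $v=z/\|z\|_M$. The variable $z^TMx_k$ is normal
with variance $\|Mx_k\|_2^2\ge\lam_{\min}(M)$. With probability at least
$19/20$, all $m$ of these variables have modulus at least
$\lam_{\min}(M)^{1/2}/(20m)$. By Markov's inequality,
$\|z\|_M^2\le20n\lam_{\max}(M)$ with probability at least $19/20$. On both
events $1/|v_k|\le90m\sqrt{n\kappa(M)}$, which proves \eqref{eq:upperE}.

Finally, if all shifts are equal and $E\le1/2$, then $d_k^q\le E_k\le1/2$.
Hence $\gamma\ge1-2^{-1/q}\ge1/(2q)$.
\end{proof}

\begin{remark}
The bounds \eqref{eq:lowerE} and \eqref{eq:upperE} answer the first question
of the introduction. Let $n_1\ge n/2$ be as large as Corollary~\ref{cor:lower}
requires. Suppose that some algorithm with at most $N-m$ calls guarantees
$\tan\theta\le\eps<1$ with probability $9/10$, for all pencils of order $n$
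with the given wanted eigenvalues and $M=I$. Then some run on \eqref{eq:hard}
uses shifts with $\sqrt{n_1}E\le1000N^{5/2}\eps$. Make these shifts real as in
Remark~\ref{rem:complex}, and pass them to Algorithm~\ref{alg}. With at most
two more solves, and with probability $9/10$, it achieves
\[
\sin\theta=O\big(N^5\gamma^{-2}\kappa(M)^{1/2}\eps\big)
\]
on every pencil of order $n$ with these wanted eigenvalues. The polynomial
factor multiplies the error and not the number of solves. This is why exact
constants can be found in the next section.
\end{remark}

\section{Counting solves and factorizations}\label{sec:count}

We now fix the interval and let $m\to\infty$. The wanted eigenvalues, the
order $n$, a bound $\kappa\ge1$ and a tolerance $\eps\in(0,1/2]$ depend on $m$,
subject to two conditions.
\begin{itemize}
\item[(A)] Consecutive terms of $\alpha,\lam_1,\dots,\lam_m,\beta$ differ by at
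least $c/m$, for a fixed $c>0$. The measures $m^{-1}\sum_{l\le m}\delta_{\lam_l}$
converge weakly to a measure $\rho$ whose support is $[\alpha,\beta]$.
\item[(B)] $n\ge m^6$ and $\ln(n\kappa/\eps)=o(\sqrt m)$.
\end{itemize}
Consider algorithms with at most $p$ factorizations, $q$ solves and $m\ln m$
products. Let $q_p(m)$ be the least $q$ for which one of them achieves
$\sin\theta\le\eps$, with probability at least $9/10$, on every buckling
pencil of order $n$ that has these wanted eigenvalues and $\kappa(M)\le\kappa$.

The function $g=-\ln d$ is the Green function of $\Omega$. For a measure $\nu$
on the interval, write $U^\nu(x)=\int g(x,y)\,d\nu(y)$, and define
\begin{equation}\label{eq:cp}
c_p(\rho)=\inf\big\{\|\nu\|:\ \nu\ge0\text{ consists of at most $p$ atoms in }
(\alpha,\beta),\ \ U^\nu\ge U^\rho\text{ on }(\alpha,\beta)\big\}.
\end{equation}
The constraint says that the potential of the shifts dominates the potential
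of the wanted eigenvalues.

\begin{theorem}\label{thm:count}
Under {\rm(A)} and {\rm(B)}, for every fixed $p\ge1$,
\[
\lim_{m\to\infty}\frac{q_p(m)}{m}=c_p(\rho).
\]
Algorithm~\ref{alg} attains this limit in the following sense. Let
$\nu=\sum_ia_i\delta_{y_i}$ be feasible in \eqref{eq:cp}, and let $\delta>0$.
For large $m$ it suffices to use each shift $y_i$ a total of
$\lceil(1+\delta)a_im\rceil$ times, with one of them as $\sigma_0$. A shift
that equals an eigenvalue is moved slightly.
\end{theorem}

\begin{proof}
The distance $d$ is unchanged when the interval is mapped affinely onto
$(-1,1)$, and we use this coordinate. From \eqref{eq:d},
\begin{equation}\label{eq:g}
\cosh g(x,y)=\frac{1-xy}{|x-y|},\qquad
\tanh g(x,y)=\frac{\sqrt{(1-x^2)(1-y^2)}}{1-xy}.
\end{equation}
By the second formula, $\tilde g(x,y)=g(x,y)/\sqrt{1-x^2}$ extends
continuously to $[-1,1]^2$ off the diagonal. We have
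$1-xy\le1-x^2+|x-y|$, $\cosh g\ge1+g^2/2$ and $g\ge\tanh g$. Hence
\begin{equation}\label{eq:gbounds}
\tfrac12\sqrt{1-y^2}\le\tilde g(x,y)\le\sqrt{2/|x-y|}.
\end{equation}
By (A), $\rho$ has a bounded density. So $U^\rho$ is continuous and lies
between two positive multiples of $\sqrt{1-x^2}$. In particular
$c_p(\rho)<\infty$.

\emph{Upper bound.} By (A) and \eqref{eq:gbounds}, the terms with
$0<|\lam_l-\lam_k|\le t$ contribute $O(\sqrt t)$ to
$m^{-1}\sum_{l\ne k}\tilde g(\lam_k,\lam_l)$, uniformly in $k$ and $m$. The
same holds for the corresponding part of $\int\tilde g(\lam_k,y)\,d\rho(y)$.
After a continuous cutoff near the diagonal, the kernel is uniformly
continuous, and weak convergence applies uniformly in $k$. Letting $t\to0$, we
obtain
\[
\sum_{l\ne k}g(\lam_k,\lam_l)=(1+o(1))\,m\,U^\rho(\lam_k)
\qquad\text{uniformly in }k\le m .
\]
For the stated shifts, $\sum_jg(\lam_k,\sigma_j)\ge(1+\delta)mU^\rho(\lam_k)$.
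By (A), $1-\lam_k^2$ is at least a constant multiple of $1/m$. So for some
$c'>0$ and all large $m$,
\[
-\ln E_k\ge\tfrac12\delta\,m\,U^\rho(\lam_k)\ge c'\sqrt m\qquad(k\le m).
\]
A sufficiently small move of the shifts keeps $E\le2e^{-c'\sqrt m}$. Also
$\gamma^{-2}=O(m)$ by \eqref{eq:gbounds}. By (B), the right-hand side of
\eqref{eq:upperE} is at most $\eps$ for large $m$. The algorithm uses
$(1+\delta)\|\nu\|m+O(1)$ solves and $O(m)$ products. Hence
$\limsup q_p(m)/m\le c_p(\rho)$.

\emph{Lower bound.} Apply Theorem~\ref{thm:lower} with
$N=\lceil2m\ln m\rceil$ and $n_2=n_3=1$ to an algorithm with $q_p(m)=O(m)$
solves. Its hypotheses hold for large $m$, since $n\ge m^6$. With positive
probability, both $\sin\theta\le\eps$ and \eqref{eq:lower} hold. Fix such a
run for each $m$, and note that $\tau\to0$. Replace its shifts as in
Remark~\ref{rem:complex}, without the final move, and let
$\nu_m=m^{-1}\sum_j\delta_{\sigma_j}$. This measure has at most $p$ atoms, its
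mass is at most $q_p(m)/m$, and
\begin{equation}\label{eq:discrete}
U^{\nu_m}(\lam_k)\ge-\frac2m-\frac1m\sum_{l=1}^m
\ln\big(d(\lam_k,\lam_l)+\tau\big)\qquad(k\le m).
\end{equation}
Pass to a subsequence along which $q_p(m)/m$ tends to its lower limit and the
positions and masses of the atoms converge. Let $\nu$ be the part of the limit
measure in the open interval.

Let $x$ be an interior point that is not a limit position. Since $\rho$ has
full support, we can choose $k=k(m)$ with $\lam_k\to x$. The left-hand side of
\eqref{eq:discrete} tends to $U^\nu(x)$, because $g(x,\pm1)=0$. For each fixed
$t>0$, the lower limit of the right-hand side is at least
$-\int\ln(d(x,y)+t)\,d\rho(y)$. Letting $t\downarrow0$ gives
$U^\nu(x)\ge U^\rho(x)$. At each of the finitely many remaining points, $U^\nu$
is infinite or continuous, so the inequality holds there too. Hence
$c_p(\rho)\le\|\nu\|\le\liminf q_p(m)/m$.
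\end{proof}

The basic case is a uniform $\rho$, which describes a narrow slice of a
spectrum with a continuous positive density.

\begin{theorem}\label{thm:cp}
Let $\rho$ be the uniform distribution on $[\alpha,\beta]$, and write
$c_p=c_p(\rho)$.
\begin{itemize}
\item[$(i)$] $c_1=\pi/2$, and the only optimal shift is the midpoint.
\item[$(ii)$] $c_p=1+(\ln2+o(1))/p$ as $p\to\infty$. The same asymptotic value
is attained with the Chebyshev shifts
$\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos\frac{(2i-1)\pi}{2p}$,
$1\le i\le p$.
\end{itemize}
\end{theorem}

\begin{proof}
Work on $(-1,1)$, and put $x=\cos\phi$ and $y=\cos\psi$ with
$\phi,\psi\in(0,\pi)$. In these variables,
\begin{equation}\label{eq:sine}
g(\phi,\psi)=\ln\left|\frac{\sin\frac{\phi+\psi}2}{\sin\frac{\phi-\psi}2}\right|
=2\sum_{k\ge1}\frac{\sin k\phi\,\sin k\psi}{k},\qquad
d\rho=\tfrac12\sin\psi\,d\psi,\qquad U^\rho=\frac\pi2\sin\phi .
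\end{equation}
So $a\delta_y$ is feasible if and only if $a\,\tilde g(x,y)\ge\pi/2$ for all
$x$. By \eqref{eq:g}, $\tilde g(x,y)\ge\sqrt{1-y^2}/(1+|y|)$, with equality in
the limit at the endpoint farthest from $y$. The least feasible mass at $y$ is
therefore
\[
\frac\pi2\sqrt{\frac{1+|y|}{1-|y|}} .
\]
This proves $(i)$. Part $(ii)$ is proved in Appendix~\ref{app}.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples are analytic; we report no numerical experiments.

\begin{example}
The synthetic pencil of \cite[Example~1]{LXGB} has the non-zero eigenvalues
$(-1)^kk$. With $H_N=I$ it has $\kappa(M)\le n$. Its first $m$ positive
eigenvalues are equally spaced in $(0,2m+2)$, and rescaling the interval does
not change $d$. The upper bound in Theorem~\ref{thm:count} does not use the
condition $n\ge m^6$. So if $\ln(n/\eps)=o(\sqrt m)$, then
$(\pi/2+o(1))m$ Lanczos steps with a shift at the midpoint, moved slightly if
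necessary, suffice for these $m$ eigenvectors. Under (B), no algorithm in the
sense of \S\ref{sec:count} with one factorization can guarantee a smaller
constant for all pencils that have these wanted eigenvalues.
\end{example}

\begin{example}
Let $\rho$ be uniform on $(-1,1)$, and place the mass $a/2$ at each of the
points $\pm\sqrt{1-b^2}$. With $t=\sin\phi$, formula \eqref{eq:sine} gives
\[
U^\nu=a\artanh\big(\min\{t/b,\ b/t\}\big).
\]
Thus $\nu$ is feasible if $a\ge\pi b/2$ and $a\artanh b\ge\pi/2$. Both
conditions hold for $b=5/6$ and $a=\pi/\ln11$, so $c_2\le\pi/\ln11<1.32$. With
the shifts $\pm\sqrt{11}/6$, a second factorization therefore saves
asymptotically more than $m/4$ solves over the best algorithm with one
factorization.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

The quotient $E$ in \eqref{eq:E} determines, up to the polynomial factors
stated above, the worst-case error that a list of shifted solves can deliver
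in large dimension. One starting vector and real shifts suffice to attain it.
Under (A) and (B), this gives the exact asymptotic trade-off between
factorizations and solves.

The lower bound is a worst case over the unwanted spectrum, so a particular
pencil may be easier. It treats the triangular factors as a black box, and it
counts vectors rather than time, so it says nothing against the hardware
advantages of block methods. The powers of $N$ and the condition $n\ge m^6$
have not been optimized. Rounding errors are not covered.

\appendix
\section{Asymptotics of the constant $c_p$}\label{app}

We prove Theorem~\ref{thm:cp}$(ii)$ in the variables of \eqref{eq:sine}.

\subsection{Chebyshev shifts}

Let $p\ge2$, $\psi_i=(2i-1)\pi/(2p)$ and
$\nu_0=\frac{\pi}{2p}\sum_{i=1}^p\sin\psi_i\,\delta_{\psi_i}$. Its mass is
$\frac{\pi}{2p}/\sin\frac{\pi}{2p}=1+O(p^{-2})$. For an integer $r$, the sum
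$\sum_i\cos r\psi_i$ equals $(-1)^jp$ if $r=2pj$, and vanishes otherwise. So
\eqref{eq:sine} gives, away from the nodes,
\begin{align*}
\frac2\pi U^{\nu_0}(\phi)
&=\sin\phi+\sum_{j\ge1}(-1)^j
\Big(\frac{\sin(2pj+1)\phi}{2pj+1}-\frac{\sin(2pj-1)\phi}{2pj-1}\Big)\\
&=(1+S'(\phi))\sin\phi-S(\phi)\cos\phi,
\qquad S(\phi)=\sum_{j\ge1}(-1)^j\frac{2\sin2pj\phi}{4p^2j^2-1}.
\end{align*}
Here $|S|\le p^{-2}$. Comparison with
$\sum_j(-1)^jj^{-1}\cos2pj\phi=-\ln|2\cos p\phi|$ shows that
\[
S'(\phi)=-p^{-1}\ln|2\cos p\phi|+O(p^{-3})\ge-p^{-1}\ln2-O(p^{-3}),
\]
uniformly in $\phi$. By symmetry it suffices to consider $\phi\le\pi/2$.

For $\phi\le\pi/(3p)$ we have $2\cos p\phi\ge1$. Hence $S'\le O(p^{-3})$ there,
and $S(\phi)\cos\phi\le O(p^{-3})\sin\phi$.

For $\pi/(3p)\le\phi\le\pi/2$ we use the correction
$\nu_1=Ap^{-3}\sum_i\delta_{\psi_i}/\sin\psi_i$. The interval
$[\phi/3,3\phi/2]$ contains at least one node, and hence at least a constant
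multiple of $p\phi$ nodes. At each of them $1/\sin\psi_i\ge2/(3\phi)$.
Moreover $g(\phi,\psi_i)$ is bounded below by a positive constant, because the
ratio $\tan(\psi_i/2)/\tan(\phi/2)$ is bounded above and below. For a suitable
absolute constant $A$, we thus have $U^{\nu_1}(\phi)\ge\frac\pi2p^{-2}$ in this
range, while $\|\nu_1\|=O(p^{-2}\ln p)$.

Together these estimates give
$U^{\nu_0+\nu_1}\ge(1-p^{-1}\ln2-O(p^{-3}))\,U^\rho$ on $(0,\pi)$. A multiple
of $\nu_0+\nu_1$ is therefore feasible, and
\begin{equation}\label{eq:cpupper}
c_p\le1+\frac{\ln2}{p}+O\Big(\frac{\ln p}{p^2}\Big).
\end{equation}

\subsection{An inequality on the circle}

On $\R/\pi\mathbb Z$ let $L(u)=-\ln|2\sin u|=\sum_kL_ke^{2\ii ku}$, where
$L_0=0$ and $L_k=1/(2|k|)$ for $k\neq0$. The next lemma is a consequence of
Dubinin's dissymmetrization principle \cite{Dub}. We include a short version
of the argument.

\begin{lemma}\label{lem:circle}
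If a positive measure $\nu$ on $\R/\pi\mathbb Z$ consists of $J$ atoms, then
$\min L*\nu\le-\|\nu\|\,(\ln2)/J$.
\end{lemma}

\begin{proof}
Let $\nu=\sum_ja_j\delta_{\psi_j}$ with $\sum_ja_j=1$, and put
$f(z)=z\prod_j(1-e^{-2\ii\psi_j}z)^{-2a_j}$. The real part of $zf'/f$ is
positive in the unit disk and zero on the $J$ boundary arcs between the
singularities. So $f$ is starlike, and it maps the disk conformally onto the
plane without $J$ radial rays, with arguments $t_1,\dots,t_J$. This domain has
conformal radius $1$ at the origin. All rays start at modulus at least
$R=\min_{|z|=1}|f|=\exp(2\min L*\nu)$. Let $r$ be the conformal radius at the
origin of
\[
\mc D=\C\setminus\bigcup_j\{xe^{\ii t_j}:x\ge1\}.
\]
By monotonicity $Rr\le1$. It remains to show that $r\ge r_*:=4^{1/J}$.

For $t_j=2\pi j/J$, the conformal map onto $\mc D$ is $w=r_*z(1+z^J)^{-2/J}$,
and the Green function with pole $0$ is $G_*=-\ln|z|$. In the coordinates
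$w=e^{x+\ii y}$ we have $|\nabla G_*|^2=|1-w^J|^{-1}$, which decreases in $y$
on $[0,\pi/J]$. For general $t_j$, put
\[
\eta(y)=\min\{\pi/J,\ \dist(y,\{t_j\}+2\pi\mathbb Z)\},\qquad
u(e^{x+\ii y})=G_*(e^{x+\ii\eta(y)}).
\]
Then $u$ vanishes on the boundary of $\mc D$ and at infinity, and
$u=\ln(r_*/|w|)+o(1)$ at the origin. We have $|\eta'|\le1$, and for $t<\pi/J$
the set $\{\eta\le t\}$ has measure at most $2Jt$ in each period. So on every
circle $|w|={\rm const}$, the integral of $|\nabla u|^2$ is at most that of
$|\nabla G_*|^2$. The Dirichlet integral of $u$ over $|w|>\epsilon$ is
therefore at most $2\pi\ln(r_*/\epsilon)+o(1)$. By Dirichlet's principle it is
at least
\[
2\pi\,\frac{(\ln(r_*/\epsilon)+o(1))^2}{\ln(r/\epsilon)+o(1)}
=2\pi\ln\frac{r_*^2}{r\epsilon}+o(1).
\]
Letting $\epsilon\to0$ gives $r\ge r_*$.
\end{proof}

\subsection{The lower bound}

For large $p$, let $\nu_p$ be feasible with at most $p$ atoms and
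$\|\nu_p\|\le c_p+p^{-2}$. Put $W_p=U^{\nu_p}-U^\rho\ge0$. The substitution
$t=\ln\tan(\phi/2)$ turns $d\phi/\sin\phi$ into $dt$, and $g$ into a translate
of $\ln\coth(|t|/2)$, whose integral is $\pi^2/2$. Hence
\begin{equation}\label{eq:mass}
\int_0^\pi\frac{W_p(\phi)}{\sin\phi}\,d\phi=\frac{\pi^2}{2}\,(\|\nu_p\|-1).
\end{equation}
By \eqref{eq:cpupper}, both sides tend to zero. So $W_p\to0$ in $L^1$, and
\eqref{eq:sine} shows that $\int\sin k\psi\,d(\nu_p-\rho)\to0$ for every $k$.
The masses converge as well, so $\nu_p\to\rho$ weakly on $[0,\pi]$. Since
$\rho$ has no atoms, the distribution functions converge uniformly.

\paragraph{Transfer to the circle.}
Fix a small $\delta>0$. Choose a smooth function $\chi$ with compact support in
$(0,\pi)$ such that $0\le\chi\le1/\sin\phi$, and $\chi=1/\sin\phi$ on
$[\delta,\pi-\delta]$. We claim that
\begin{equation}\label{eq:kernel}
\chi(\psi)L(\phi-\psi)-\chi(\phi)g(\phi,\psi)
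=b(\psi)+\int_0^\pi L(\phi-\phi')\,\Gamma(\phi',\psi)\,d\phi' ,
\end{equation}
where $b$ is continuous, and $\Gamma(\phi,\psi)$ is the sum of a continuous
function and the sawtooth term
$-\pi^{-1}\chi'(\psi)\sum_{k\ge1}k^{-1}\sin2k(\phi-\psi)$.

Indeed, the left-hand side of \eqref{eq:kernel} differs from
$(\chi(\psi)-\chi(\phi))L(\phi-\psi)$ by a function that is smooth on
$[0,\pi]^2$ and vanishes for $\phi$ near $0$ and $\pi$. That function
contributes continuous terms to $b$ and $\Gamma$. Write
$\chi=\sum_j\chi_je^{2\ii j\phi}$. For $k\ne0$, the $k$th Fourier coefficient
in $\phi$ of the remaining function is
\[
L_ke^{-2\ii k\psi}\sum_j\chi_je^{2\ii j\psi}\Big(1-\frac{L_{k-j}}{L_k}\Big)
=L_ke^{-2\ii k\psi}\Big(-\frac{\chi'(\psi)}{2\ii k}+O(k^{-2})\Big).
\]
Here we used $1-L_{k-j}/L_k=-j/k+O(|j|^3/k^2)$, which is checked separately for
$|j|\le|k|/2$ and $|j|>|k|/2$. The remainders are continuous in $\psi$ and
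uniformly summable. Division by $\pi L_k$ gives the Fourier coefficients of
$\Gamma$, and the claim follows.

Put $\gamma_p(\phi)=\int\Gamma(\phi,\psi)\,d(\nu_p-\rho)(\psi)$. Then
$\|\gamma_p\|_\infty\to0$. For the continuous part of $\Gamma$ this follows
from weak convergence. For the sawtooth part, whose variation in $\psi$ is
uniformly bounded, it follows from the uniform convergence of the distribution
functions. Integrating \eqref{eq:kernel} against $\nu_p-\rho$ gives
\[
L*(\chi\nu_p-\chi\rho-\gamma_p\,d\phi)=\chi W_p+{\rm const}.
\]
The left-hand side has mean zero, so the constant is $-\pi^{-1}\int\chi W_p$.
By \eqref{eq:mass} it is at least $-\frac\pi2(\|\nu_p\|-1)$. Define the
non-negative functions
\[
f_1=\tfrac12(1-\chi\sin\phi),\qquad f_2=\|\gamma_p\|_\infty-\gamma_p .
\]
Since $L*1=0$ and $\chi W_p\ge0$, we obtain
\begin{equation}\label{eq:periodic}
L*\big(\chi\nu_p+(f_1+f_2)\,d\phi\big)\ge-\frac\pi2(\|\nu_p\|-1).
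\end{equation}
The mass of the measure in \eqref{eq:periodic} tends to $\pi/2$.

\paragraph{Replacing the densities by atoms.}
Let $0\le f\le H$ be supported on an arc that is divided into cells of length
$h\le\pi/2$. Move the mass of each cell to its two endpoints, preserving its
centroid. Since $L$ is convex on $(0,\pi)$, this does not lower the potential
of a cell at a point $\phi$ outside its interior. For the cell that contains
$\phi$, the loss is at most
\[
H\int_{-h}^h\big(L(u)-L(h)\big)\,du\le H\int_{-h}^h\ln\frac h{|u|}\,du=2Hh .
\]
Apply this to $f_1$ and to $f_2$, with $\lceil\sqrt\delta\,p\rceil$ cells each.
The function $f_1\le1/2$ is supported on an arc of length $2\delta$, so its
loss is at most $2\sqrt\delta/p$. The loss for $f_2\le2\|\gamma_p\|_\infty$ is
$o(1/p)$. The resulting measure consists of at most $(1+2\sqrt\delta)p+3$
atoms. Lemma~\ref{lem:circle} and \eqref{eq:periodic} now give
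\[
\frac\pi2(\|\nu_p\|-1)+\frac{2\sqrt\delta+o(1)}{p}
\ \ge\ \frac{(\pi/2+o(1))\ln2}{(1+2\sqrt\delta)p+3}.
\]
Multiply by $p$, let $p\to\infty$, and then let $\delta\to0$. This yields
$\liminf p(c_p-1)\ge\ln2$. Together with \eqref{eq:cpupper}, it proves
Theorem~\ref{thm:cp}$(ii)$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{BN} A.~Bakshi and S.~Narayanan. Krylov methods are (nearly) optimal
for low-rank approximation. arXiv:2304.03191, 2023.
\bibitem{BGV} B.~Beckermann, S.~G\"uttel, and R.~Vandebril. On the convergence
of rational Ritz values. {\em SIAM J. Matrix Anal. Appl.}, 31, 2010.
\bibitem{BR} B.~Beckermann and L.~Reichel. Error estimates and evaluation of
matrix functions via the Faber transform. {\em SIAM J. Numer. Anal.}, 47, 2009.
\bibitem{CEMMR} T.~Chen, E.~N. Epperly, R.~A. Meyer, C.~Musco, and A.~Rao. Does
block size matter in randomized block Krylov low-rank approximation?
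arXiv:2508.06486, 2025.
\bibitem{Chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan.
Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random
matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces},
Vol.~I. North-Holland, 2001.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The
matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Dub} V.~N. Dubinin. {\em Condenser Capacities and Symmetrization in
Geometric Function Theory}. Birkh\"auser, 2014.
\bibitem{ER} T.~Ericsson and A.~Ruhe. The spectral transformation Lanczos
method for the numerical solution of large sparse generalized symmetric
eigenvalue problems. {\em Math. Comp.}, 35, 1980.
\bibitem{Glo} K.~Glover. All optimal Hankel-norm approximations of linear
multivariable systems and their $L^\infty$-error bounds. {\em Internat. J.
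Control}, 39, 1984.
\bibitem{GLS} R.~G. Grimes, J.~G. Lewis, and H.~D. Simon. A shifted block
Lanczos algorithm for solving sparse symmetric generalized eigenproblems.
{\em SIAM J. Matrix Anal. Appl.}, 15, 1994.
\bibitem{Kui} A.~B.~J. Kuijlaars. Which eigenvalues are found by the Lanczos
method? {\em SIAM J. Matrix Anal. Appl.}, 22, 2000.
\bibitem{LSV} M.~Lachance, E.~B. Saff, and R.~S. Varga. Inequalities for
polynomials with a prescribed zero. {\em Math. Z.}, 168, 1979.
\bibitem{LXGB} C.-P. Lin, H.~Xie, R.~Grimes, and Z.~Bai. On the shift-invert
Lanczos method for the buckling eigenvalue problem. arXiv:1910.08652, 2019.
\bibitem{MMM} R.~A. Meyer, C.~Musco, and C.~Musco. On the unreasonable
effectiveness of single vector Krylov methods for low-rank approximation. In
{\em Proc. SODA}, 2024.
\bibitem{Pol} E.~Polizzi. Density-matrix-based algorithm for solving eigenvalue
problems. {\em Phys. Rev. B}, 79, 2009.
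\bibitem{Ruhe} A.~Ruhe. Rational Krylov sequence methods for eigenvalue
computation. {\em Linear Algebra Appl.}, 58, 1984.
\bibitem{Saad} Y.~Saad. On the rates of convergence of the Lanczos and the
block-Lanczos methods. {\em SIAM J. Numer. Anal.}, 17, 1980.
\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity
lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221,
2018.
\bibitem{WT} J.~A.~C. Weideman and L.~N. Trefethen. The eigenvalues of
second-order spectral differentiation matrices. {\em SIAM J. Numer. Anal.},
25, 1988.
\end{thebibliography}

\end{document}
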